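# Sparse approximation of geodesic paths on the manifold of SPD matrices: a sharp threshold for diffusion kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many nonzero entries are needed to approximate the geodesic path between two sparse, symmetric and positive-definite (SPD) diffusion kernels. Katz, Lederman and Talmon used this path for multimodal data analysis and proposed making it sparse as a route to large datasets. We show that, in the worst case, this is possible precisely when the underlying random walks are lazy. Fix an interior point of the path and a spectral-norm error of at most $1/4$, and let $h$ be a fixed lower bound on the diagonal entries of the two $n\times n$ kernels. The worst-case number of nonzero entries is $\Theta(n)$ for $h>1/2$, $\Theta(n\log^2n)$ for $h=1/2$, and $\Omega(n^2/\log n)$ for $h<1/2$. The lower bounds hold for explicit kernels with at most five nonzero entries per row. The last bound extends to every matrix of norm at most one that separates the common and non-common subspaces of our example by a fixed margin. For $h<1/2$, large condition number $\kappa$ and small error $\epsilon$, we also show that the worst-case average number of entries per row is $\exp\Theta\big(\sqrt{(1-2h)\kappa}\,\log(1/\epsilon)\big)$.

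## 1 Introduction

When two sensors record one phenomenon, some of the variability in the data is shared and some belongs to a single sensor. Katz, Lederman and Talmon [1] proposed a geometric way to tell the two apart. They build a diffusion kernel for each sensor and follow the spectrum along the affine-invariant geodesic path $\gamma(t)$ between the kernels. They prove that common eigenvectors persist along the path, and they observe that non-common components are attenuated much more strongly than under linear interpolation.

For large datasets, each kernel is usually built from a few nearest neighbors and is therefore sparse. The matrices $\gamma(t)$ are generally full. The concluding section of [1] identifies this as a limit on scalability and proposes to impose sparsity on $\gamma(t)$.

There are reasons to expect this to work. If the kernels commute and have boundedly many entries per row, then $\gamma(t)=K_1^{1-t}K_2^t$, and polynomial approximation gives any fixed accuracy with $O(n)$ entries, regardless of conditioning. Moreover, an approximation is free to use any sparsity pattern and any weights.

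Here, we establish the worst-case limits of this proposal. The deciding quantity is the smallest probability $h$ with which either random walk stays in place. All errors are measured in the spectral norm, at a fixed $t\in(0,1)$.

We make four contributions.

(i) For every $h<1/2$ and every fixed error below $1/2$, we construct kernels with at most five entries per row for which approximating $\gamma(t)$ requires $\Omega(n^2/\log n)$ entries. This is within a logarithmic factor of a full matrix. The range of errors is optimal, since $I/2$ always attains error $1/2$.

(ii) We show that changing the interpolation scheme does not help. On our example, any matrix of norm at most one that separates the common subspace from a specified non-common subspace by a fixed margin is equally dense.

(iii) At $h=1/2$, we prove matching bounds of order $n\log^2n/\epsilon^2$ for errors $n^{-1/5}\le\epsilon\le1/4$. The upper bound does not depend on the condition number.

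(iv) For $h<1/2$, large condition number and small error, we determine the joint dependence on these three parameters, up to a constant factor in the exponent.

## 2 Related work

The analysis of common eigenvectors in [1] is complemented by Shnitzer, Wu and Talmon [3], and, for the interpolation $A^{1-t}B^t$, by Arbel, Steinerberger and Talmon [4]. These works concern spectral properties of the interpolation.

Closest to our question is the work of Mostajeran, Da Costa, Van Goffrier and Sepulchre [5]. They point out that the Riemannian geodesic destroys sparsity, propose a Thompson geodesic lying in the linear span of the endpoints, and bound the distance between the two midpoints. Koufany [6] constructs sparsity-preserving means on homogeneous cones. Both approaches supply particular sparse substitutes. To our knowledge, no lower bound against all sparse approximations of the geodesic was previously available.

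For functions of one sparse matrix, polynomial approximation gives decay estimates, and hence sparse approximations whose size depends on the degree and the condition number [7, 8]. Our upper bound in Section 6 builds on this idea but does not depend on the degree. Braverman, Krauthgamer, Krishnan and Sapir [9] use Hadamard blocks to prove lower bounds for spectral-norm sparsification. Our task is to make such a block appear in the geometric mean of two sparse stochastic matrices.

To this end, we borrow the Feynman–Kitaev clock [13], with a cyclic time register and idle steps as in [14]. Clocks also underlie query lower bounds for matrix functions [15]. We encode signs by Gremban's double cover [16]. Kyng and Zhang [17] found a boundary of a similar flavor for linear systems, where slight generalizations of Laplacian systems are as hard as general ones.

Our upper bound at $h=1/2$ rests on the localization of electrical flows. Schild, Rao and Srivastava [11] bounded the norm of the entrywise absolute transfer current matrix by $O(\log^2n)$. Gurel-Gurevich, Nachmias and Sachdeva [12] obtained the optimal $O(\log n)$. Lemma A.4 is the variant we need. We prove it in full but claim no novelty for it; the heat-flow and entropy strategy is, to our knowledge, due to [12]. The planar grid is a standard example of logarithmic growth in that setting, and we show that it also yields a tight lower bound on sparsity.

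## 3 Preliminaries

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\operatorname{nnz}$ for the number of nonzero entries. The matrix $|M|$ has entries $|M_{ij}|$, and $\|M\|_{\rm abs}=\||M|\|$. This is a submultiplicative norm. Unless they carry subscripts, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 3.1 On the geodesic path

For SPD matrices $K_1,K_2$, the geodesic path is
$$\gamma(t)=K_1\#_tK_2=K_1^{1/2}\big(K_1^{-1/2}K_2K_1^{-1/2}\big)^tK_1^{1/2}.$$
For $0<t<1$, it is an average of harmonic means [18]:
$$\gamma(t)=\int_0^1H_r\,d\beta_t(r),\qquad H_r=\big((1-r)K_1^{-1}+rK_2^{-1}\big)^{-1},\tag{1}$$
where $d\beta_t=\frac{\sin\pi t}{\pi}r^{t-1}(1-r)^{-t}dr$ is a probability measure. With $M_r=rK_1+(1-r)K_2$, direct multiplication gives
$$H_r=K_1M_r^{-1}K_2=\frac{K_1-rK_1M_r^{-1}K_1}{1-r}.\tag{2}$$
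We use the last expression for $r\le1/2$. For $r>1/2$, we exchange the kernels and replace $r$ by $1-r$.

### 3.2 Diffusion kernels

Starting from a symmetric nonnegative affinity matrix $W$, the two-step normalization of [1, 2] produces a symmetric nonnegative matrix $K$ that is diagonally similar to a transition matrix. Hence $\|K\|=1$, and $K_{ii}$ is the probability that the walk stays at sample $i$. If all the row sums of $W$ equal $z$, then $K=W/z$.

### 3.3 Spectral sparsification

We use the following theorem of Batson, Spielman and Srivastava [10]. Let $Q=\sum_kv_kv_k^\top$ with $v_k\in\mathbb R^n$, and let $0<\eta<1$. There are weights $w_k\ge0$, at most $Cn/\eta^2$ of them nonzero, such that
$$(1-\eta)Q\preceq\sum_kw_kv_kv_k^\top\preceq(1+\eta)Q.\tag{3}$$

## 4 Problem formulation

We call an SPD matrix $K$ a *kernel* if its entries are nonnegative and $\|K\|\le1$. It is *$h$-lazy* if $K_{ii}\ge h$ for all $i$. For a matrix $M$, define
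$$\operatorname{sp}_\epsilon(M)=\min\{\operatorname{nnz}(S):\ S\text{ is real and }\|S-M\|\le\epsilon\}.$$
Our goal is to find how large $\operatorname{sp}_\epsilon(\gamma(t))$ can be for two $h$-lazy kernels of size $n$. The spectral norm is a natural choice, since it controls the eigenvalues and the isolated eigenspaces from which the embedding in [1] is built.

Our lower bounds require neither symmetry nor positivity of $S$. Our upper bounds produce symmetric matrices, which can be made SPD by approximating within $\epsilon/2$ and adding $\epsilon I/2$. Note that $0\prec\gamma(t)\preceq I$ by (1), so $\|\gamma(t)-I/2\|\le1/2$.

## 5 The sparsity threshold

### 5.1 Building the kernels

The construction has two steps. We first choose a closed sequence of sparse rotations that passes through a Hadamard matrix. We then assign its even steps to one sensor and its odd steps to the other.

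Fix integers $q,b\ge1$, and an integer $D\ge4qb$ divisible by four. Set
$$\theta=\frac{\pi}{4q},\qquad N=2^b,\qquad T=2D+2qb.$$
Let $R_l$ be the rotation by $\theta$ in the $l$th factor of $\mathbb R^N=(\mathbb R^2)^{\otimes b}$. The matrices $R_l$ commute, and $F=\prod_lR_l^q$ has entries $\pm N^{-1/2}$. Let $G_0,\dots,G_{T-1}$ consist of, in order:

1. the pair $R_1,R_1^{-1}$, repeated $D/2$ times;
2. each $R_l$, repeated $q$ times;
3. the pair $R_1,R_1^{-1}$, repeated $D/2$ times;
4. each $R_l^{-1}$, repeated $q$ times.

Put $U_0=I$ and $U_{j+1}=G_jU_j$, so that $U_T=I$.

The samples are the $n=2TN$ triplets $(j,u,\sigma)\in\mathbb Z_T\times\{0,1\}^b\times\{\pm1\}$. For each $j$, and each pair $u,u'$ differing only in the bit on which $G_j$ acts, form the eight-point cluster
$$\{j,j+1\}\times\{u,u'\}\times\{\pm1\}.$$
The clusters with even $j$ partition the samples and define an affinity matrix $W_1$. Those with odd $j$ define $W_2$. The nonzero affinities lie within clusters and are given by:

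- $1$ between a sample and itself;
- $\max\{\sigma\sigma'(G_j)_{vu},0\}$ between $(j,u,\sigma)$ and $(j+1,v,\sigma')$;
- $\frac12\sin\theta$ between samples with equal first coordinates and different second coordinates.

Each row has five nonzero entries and sums to $z=1+\cos\theta+2\sin\theta$. For a small $\delta>0$, set
$$K_k=(1-\delta)W_k/z+\delta I,\qquad k=1,2.\tag{4}$$

These matrices commute with the flip $\sigma\mapsto-\sigma$, so they split into an even and an odd part. For any matrix $S$ indexed by pairs $(x,\sigma)$, define
$$S^-=\iota^\top S\iota,\qquad \iota e_x=(e_{x,+}-e_{x,-})/\sqrt2.$$
This operation increases neither the spectral norm nor the number of nonzero entries, and $\gamma(t)^-=K_1^-\#_tK_2^-$.

On one cluster, the even part of $W_k$ has the eigenvalues
$$z,\qquad1-\cos\theta\ \text{(twice)},\qquad1+\cos\theta-2\sin\theta,$$
which are positive for $0<\theta\le\pi/4$. On the layers $j,j+1$, the odd part is $\begin{pmatrix}I&G_j^\top\\G_j&I\end{pmatrix}\succeq0$. Thus $K_k$ is a doubly stochastic, $(1/z)$-lazy kernel with $K_k\succeq\delta I$.

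Let $\mathcal U=\operatorname{diag}(U_0,\dots,U_{T-1})$. Let $Q_1$ and $Q_2$ average a function on $\mathbb Z_T$ over the pairs $\{j,j+1\}$ with even and odd $j$, respectively. Since $U_{j+1}U_j^\top=G_j$, we obtain
$$K_k^-=\mu P_k+\delta(I-P_k),\qquad P_k=\mathcal U(Q_k\otimes I_N)\mathcal U^\top,\tag{5}$$
where $\mu=(1-\delta)2/z+\delta\in[2/z,1]$. We have $2/z>1/2$ for every $q$, and $z\to2$ as $q\to\infty$.

### 5.2 Illustrative toy example

For $q=1$, a variant of the construction arises from two planar point clouds. In a cluster, let $G$ be the $2\times2$ block of $G_j$. Place $(j,u,\sigma)$ at $\sigma e_u\in\mathbb R^2$ and $(j+1,v,\sigma)$ at $\sigma G^\top e_v$, indexing the basis by the active bit. The eight points form a regular octagon. Each sensor observes its own clusters as congruent octagons placed far apart.

Use Gaussian affinities, keeping for each point itself and its four nearest neighbors. Adjacent vertices have an affinity $w$, set by the kernel scale, and second neighbors have affinity $w'=w^{2+\sqrt2}$. The row sums are $z=1+2w+2w'$. The odd parts of the normalized kernels have the form (5), with
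$$\mu=(1+\sqrt2w)/z,\qquad\delta=(1-\sqrt2w)/z.$$
The even part of the affinity matrix has the eigenvalues $z$, $1-2w'$ and $1-2w+2w'$. As $w\uparrow2^{-1/2}$, the last two tend to $0.387\ldots$ and $0.198\ldots$, while $\delta\downarrow0$ and $\mu\to0.6607\ldots$. Both kernels are therefore SPD for $w$ slightly below $2^{-1/2}$.

Each dataset is simple on its own. Their alignment alone makes the geodesic path dense.

**Proposition 5.1.** *Let $t\in(0,1)$ and $0<\epsilon\le0.3$. For infinitely many $n$, there are two aligned sets of $n$ points in the plane whose normalized four-nearest-neighbor Gaussian kernels are SPD and satisfy*
$$\operatorname{sp}_\epsilon(\gamma(t))\ge\frac{c\,n^2}{1+\epsilon^2\log n}.$$

### 5.3 Analysis

We now state the general results. All the proofs are collected in Appendix A. Taking $q$ large brings the construction arbitrarily close to laziness $1/2$ and to error $1/2$.

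**Theorem 5.2.** *Let $0<\eta<1/4$. There are $c_\eta>0$ and $n_\eta$ with the following property. For all $n\ge n_\eta$, $t\in(0,1)$ and $0<\epsilon\le\frac12-\eta$, there are two doubly stochastic, $(\frac12-\eta)$-lazy kernels of size $n$, with at most five nonzero entries per row and condition numbers at most $C_{t,\eta,\epsilon}\log^2n$, for which both statements below hold.*

*(a) The geodesic path satisfies*
$$\operatorname{sp}_\epsilon(\gamma(t))\ge\frac{c_\eta n^2}{1+\epsilon^2\log n}.$$

*(b) There are a subspace $\mathcal C$ of common eigenvectors and a subspace $\mathcal N$ orthogonal to all common eigenvectors, such that the Rayleigh quotient of $\gamma(t)$ is at least $1-\eta$ on $\mathcal C$ and at most $\eta$ on $\mathcal N$. Every real matrix $S$ with $\|S\|\le1$ and*
$$u^\top Su-v^\top Sv\ge\eta\quad\text{for all unit vectors }u\in\mathcal C,\ v\in\mathcal N$$
*has at least $c_\eta n^2/\log n$ nonzero entries.*

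Part (b) does not assume that $S$ is close to $\gamma(t)$. Linear interpolation, the Thompson geodesic of [5], and polynomials of bounded degree in the two kernels all have $O(n)$ entries. For large $n$, none of them achieves this separation when scaled to norm at most one.

Next, we show that the behavior changes abruptly at laziness $1/2$.

**Theorem 5.3.** *Let $t\in(0,1)$, $0<\epsilon\le1$ and $n\ge2$.*

*(a) If $h>1/2$, every pair of $h$-lazy kernels of size $n$ satisfies $\operatorname{sp}_\epsilon(\gamma(t))\le Cn/((2h-1)\epsilon)^2$.*

*(b) Every pair of $\frac12$-lazy kernels of size $n$ satisfies $\operatorname{sp}_\epsilon(\gamma(t))\le Cn\log^2n/\epsilon^2$.*

*(c) If $n\ge C$ and $n^{-1/5}\le\epsilon\le1/4$, there are two doubly stochastic, $\frac12$-lazy kernels of size $n$, with at most four nonzero entries per row, such that $\operatorname{sp}_\epsilon(\gamma(t))\ge cn\log^2n/\epsilon^2$.*

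Parts (a) and (b) do not assume that the kernels are sparse. Since $\operatorname{sp}_\epsilon(I)=n$ for $\epsilon<1$, the two theorems combine as follows.

**Corollary 5.4.** *Fix $t\in(0,1)$, $0<\epsilon\le1/4$ and $h\in[0,1]$. As $n\to\infty$, the maximum of $\operatorname{sp}_\epsilon(\gamma(t))$ over pairs of $h$-lazy kernels with at most five nonzero entries per row is*
$$\begin{cases}\Theta(n),&h>1/2,\\ \Theta(n\log^2n),&h=1/2,\\ \Omega(n^2/\log n),&h<1/2.\end{cases}$$

## 6 Sparsity and conditioning

Below the threshold, sparsity can be recovered by keeping the spectra away from zero, for example with a ridge term. The next result quantifies this trade-off.

Let $\Sigma_t(h,\kappa,\epsilon)$ be the supremum of $\operatorname{sp}_\epsilon(\gamma(t))/n$ over all $n$ and all $h$-lazy kernels $K_1,K_2\succeq\kappa^{-1}I$ of size $n$. Put $\rho_t=\beta_t([1/4,3/4])>0$.

**Theorem 6.1.** *Let $t\in(0,1)$, $0\le h<1/2$ and $\vartheta=1-2h$. If $\vartheta\kappa\ge C$ and $0<\epsilon\le(\rho_t\vartheta/10)^2$, then*
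$$c\sqrt{\vartheta\kappa}\,\log\frac1\epsilon\ \le\ \log\Sigma_t(h,\kappa,\epsilon)\ \le\ C\sqrt{\vartheta\kappa}\,\log\frac1\epsilon.$$
*The lower bound holds already for doubly stochastic kernels with at most six nonzero entries per row.*

In particular, at any fixed accuracy, $\kappa=o(\log^2n)$ guarantees an approximation with $n^{1+o(1)}$ entries. The order $\log^2n$ of the condition number in Theorem 5.2 is therefore optimal.

## 7 Conclusions

In this paper, we showed that the geodesic path between sparse diffusion kernels admits nearly linear-size approximations whenever both walks stay in place with probability at least $1/2$. For any smaller constant, a nearly full matrix can be necessary. In our examples, the separation of common from non-common components is itself what forces this density.

Three questions remain. First, for fixed error and $h<1/2$, a factor of $\log n$ separates our lower bound from the trivial upper bound $n^2$. Theorem 5.2 closes this gap only for errors $O(1/\sqrt{\log n})$. Second, our alignments are adversarial, and we do not treat independent samples from a fixed smooth manifold. Third, our bounds concern explicit sparse matrices. They do not exclude computing a few leading eigenvectors implicitly, for instance by solving the sparse systems in (2).

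# Appendix

## A Proofs

### A.1 Auxiliary lemmas

**Lemma A.1.** *If $M$ is a symmetric $n\times n$ matrix, $\|M\|_{\rm abs}\le a$ and $0<\epsilon\le a$, then $\operatorname{sp}_\epsilon(M)\le Cna^2/\epsilon^2$.*

*Proof.* For a positive vector $\phi$ and $i<j$, define
$$v_{ij}=\sqrt{|M_{ij}|}\Big(\sqrt{\phi_j/\phi_i}\,e_i+\operatorname{sgn}(M_{ij})\sqrt{\phi_i/\phi_j}\,e_j\Big).\tag{6}$$
The matrix $Q=\sum_{i<j}v_{ij}v_{ij}^\top$ agrees with $M$ off the diagonal, and $Q_{ii}=\sum_{j\ne i}|M_{ij}|\phi_j/\phi_i$.

Choose $\phi=(2aI-|M|)^{-1}\mathbf1$. It is positive by the Neumann series and satisfies $|M|\phi\le2a\phi$. Hence $Q_{ii}\le2a$ and $\|Q\|\le3a$. Apply (3) with $\eta=\epsilon/(3a)$, and add the diagonal matrix $M-Q$. ∎

The next lemma is a quantitative form of the classical fact that the geometric mean of two projections projects onto the intersection of their ranges [18].

**Lemma A.2.** *Let $P_1,P_2$ be orthogonal projections, and let $\Pi$ project onto the intersection of their ranges. Suppose $2I-P_1-P_2\succeq g(I-\Pi)$ with $g>0$. Let $B_k=\mu P_k+\delta(I-P_k)$, where $0<2\delta\le\mu\le1$. Then*
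$$\|B_1\#_tB_2-\mu\Pi\|\le\varphi_t(\delta/g),$$
*where $\varphi_t$ is increasing, depends only on $t\in(0,1)$, and tends to zero at zero.*

*Proof.* The harmonic means of $B_1,B_2$ satisfy
$$H_r^{-1}=\mu^{-1}I+(\delta^{-1}-\mu^{-1})\big[(1-r)(I-P_1)+r(I-P_2)\big].\tag{7}$$
Thus $H_r=\mu I$ on the range of $\Pi$. On its orthogonal complement, $H_r^{-1}\succeq\big(1+g\min(r,1-r)/(2\delta)\big)I$. By (1), we may take
$$\varphi_t(x)=\int_0^1\Big(1+\frac{\min(r,1-r)}{2x}\Big)^{-1}d\beta_t(r),$$
which tends to zero by dominated convergence. ∎

We now return to Section 5.1. There, $2I-Q_1-Q_2$ is half the Laplacian of the $T$-cycle. Lemma A.2 therefore applies to (5) with
$$g=1-\cos(2\pi/T)\ge T^{-2},\qquad\Pi=V_0V_0^\top,$$
where $V_0$ is the $TN\times N$ matrix with blocks $U_j/\sqrt T$.

Let $\mathcal I=\{0,\dots,D-1\}$ and $\mathcal J=T/2+\mathcal I$. Let $V_\pm$ have the blocks $U_j/\sqrt{2D}$ on $\mathcal I$, the blocks $\pm U_j/\sqrt{2D}$ on $\mathcal J$, and zero blocks elsewhere. Each of $V_0,V_+,V_-$ has orthonormal columns, and
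$$V_0^\top V_-=0,\qquad V_0^\top V_+=\sqrt{2D/T}\,I.$$
Consequently, the test matrix $Y=V_+V_+^\top-V_-V_-^\top$ satisfies
$$\langle Y,\Pi\rangle=\frac{2D}TN,\qquad|\langle Y,B\rangle|\le2N\|B\|\quad\text{for every }B.\tag{8}$$

**Lemma A.3.** *If $\langle Y,S^-\rangle\ge\alpha N$ with $\alpha>0$, then*
$$\operatorname{nnz}(S)\ge\frac{\alpha^2N^3D^2}{2\|S^-\|_F^2}.$$

*Proof.* The nonzero blocks of $Y$ are $U_jU_i^\top/D$, for $i\in\mathcal I$ and $j\in\mathcal J$, and their transposes. Here $U_i\in\{I,R_1\}$ and $U_j\in\{F,R_1F\}$. Hence $U_jU_i^\top$ is a tensor product of $b$ rotations, at least $b-1$ of them by $\pi/4$, and its entries have modulus at most $\sqrt{2/N}$. By the Cauchy–Schwarz inequality,
$$\alpha N\le\frac{\sqrt{2/N}}D\sum_{x,y}|S^-_{xy}|\le\frac{\sqrt{2/N}}D\sqrt{\operatorname{nnz}(S)}\,\|S^-\|_F.\qquad∎$$

### A.2 Below the threshold

**Proof of Theorem 5.2.** Choose $q=q(\eta)$ so that $2/z\ge1-\eta/2$, and let $D=4qb\lceil4/\eta^2\rceil$. The kernels (4) are then $(\frac12-\eta)$-lazy, and
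$$\mu\ge1-\eta/2,\qquad2D/T\ge1-\eta^2/16,\qquad T\le C_\eta\log n,\qquad ND\ge n/5.$$
Put $\eta'=\min(\epsilon,\eta/4)$. Choose $x_0\in(0,1]$ with $\varphi_t(x_0)\le\eta'$, and set $\delta=x_0/T^2$. The condition numbers are at most $T^2/x_0$, and Lemma A.2 gives
$$\|\gamma(t)^--\mu\Pi\|\le\eta'.\tag{9}$$

For (a), let $\|S-\gamma(t)\|\le\epsilon$. By (8) and (9),
$$\frac{\langle Y,S^-\rangle}N\ge\frac{2D}T\mu-2\epsilon-2\eta'\ge\frac\eta2.\tag{10}$$
Since $\Pi$ has rank $N$ and $\|S^--\mu\Pi\|\le2\epsilon$, we also have $\|S^-\|_F^2\le2N+8\epsilon^2NT$. Lemma A.3 yields
$$\operatorname{nnz}(S)\ge\frac{\eta^2N^2D^2}{16(1+4\epsilon^2T)},$$
which proves (a).

For (b), let $\mathcal C$ and $\mathcal N$ be the ranges of $\iota V_0$ and $\iota V_-$. Both kernels, and hence $\gamma(t)$, act as $\mu I$ on $\mathcal C$. By (9), the Rayleigh quotient of $\gamma(t)$ on $\mathcal N$ is at most $\eta'$.

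Consider any common eigenvector. Its odd part is zero or a common eigenvector of $P_1$ and $P_2$. Write its blocks as $U_ja_j$. Then $a_{j+1}=\pm a_j$, with a sign that depends only on the parity of $j$. If both signs are positive, the sequence is constant. Otherwise, any four consecutive terms sum to zero. Since $4\mid D$, in both cases $\sum_{\mathcal I}a_j=\sum_{\mathcal J}a_j$. The eigenvector is therefore orthogonal to $\mathcal N$.

Now let $S$ be as in (b). Corresponding columns of $V_+$ and $V_0$ have inner product $\sqrt{2D/T}$. Their rank-one projections thus differ by $2\sqrt{1-2D/T}\le\eta/2$ in nuclear norm, and so their Rayleigh quotients for $S^-$ differ by at most $\eta/2$. Summing over the columns gives $\langle Y,S^-\rangle\ge\eta N/2$. As $\|S^-\|_F^2\le NT$, Lemma A.3 gives $\operatorname{nnz}(S)\ge\eta^2N^2D^2/(8T)$, which proves (b).

The sizes $2TN$ for consecutive values of $b$ differ by a factor of at most four. For general $n$, take the largest example that fits, append an identity block to both kernels, and apply the argument to the corresponding principal submatrix of $S$. ∎

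**Proof of Proposition 5.1.** Use the octagons with $q=1$ and $D=100b$, and put $\eta'=\min(\epsilon,0.01)$. For $w$ sufficiently close to $2^{-1/2}$ from below, the kernels are SPD, $\mu\ge0.66$, and (9) holds. The middle expression in (10) is then at least $0.66\cdot\frac{100}{101}-0.62>0.03$. The rest of the proof of Theorem 5.2(a) applies with $\alpha=0.03$ in Lemma A.3. ∎

### A.3 At and above the threshold

Let $O$ be the off-diagonal part of an $h$-lazy kernel $K$. It is nonnegative and satisfies $O\preceq(1-h)I$, so $\|O\|\le1-h$ by the Perron–Frobenius theorem. Expanding around the diagonal part of $K+xI$ in a Neumann series gives
$$\|(K+xI)^{-1}\|_{\rm abs}\le\frac1{2h-1+x}\qquad\text{if }x\ge0\text{ and }2h-1+x>0.\tag{11}$$

**Proof of Theorem 5.3(a).** The matrix $M_r$ is an $h$-lazy kernel. By (2) and (11), $\|H_r\|_{\rm abs}\le1/(2h-1)$. Apply (1) and Lemma A.1. ∎

At $h=1/2$, we replace the Neumann series by a localization estimate, in the spirit of [11, 12].

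**Lemma A.4.** *Let $Z$ be a nonnegative matrix with $n\ge2$ columns and at most two nonzero entries per row. Suppose its rows include a positive multiple of every $e_i^\top$. Then*
$$\|Z(Z^\top Z)^{-1}Z^\top\|_{\rm abs}\le2+2\log(2n).$$

*Proof.* Write each row as $xe_i+ye_j$ with $i\ne j$ and $x,y\ge0$. Replace it by the two rows $xe_{i,\sigma}-ye_{j,-\sigma}$, $\sigma=\pm1$. The resulting matrix $\tilde Z$ has full column rank $2n$, intertwines the sign flips, and acts as $Z$ on odd vectors. If $\tilde\Pi$ projects onto its range, the matrix in the lemma is $\tilde\Pi^-$. Since $\||\iota|\|=1$, it suffices to bound $w^\top|\tilde\Pi|w$ for every positive unit vector $w$.

Each row $e$ of $\tilde Z$ has two designated columns, which we now call $i$ and $j$. Put $\omega_i=\sum_{e\ni i}w_e^2>0$ and $\Omega=\operatorname{diag}(\omega)$, so that $\sum_i\omega_i=2$. With $Q=\tilde Z^\top\tilde Z\succ0$, the function $\frac12\psi^\top Q\psi-\sum_i\omega_i\log\psi_i$ attains its minimum on the open positive orthant. At the minimizer, $\psi_i(Q\psi)_i=\omega_i$.

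Scaling the columns by $\psi$ does not change $\tilde\Pi$, so we may assume $Q\mathbf1=\omega$. Write the rows as $z_e=\pm(x_ee_i-y_ee_j)$ with $x_e\ge y_e\ge0$. Then $Q=L+\Omega$, where $L$ is the graph Laplacian defined by
$$g^\top Lg=\sum_ex_ey_e(g_i-g_j)^2.$$

For a column index $v$, let $f_s^v=\exp(-s\Omega^{-1}L)\Omega^{-1}e_v$. This vector is nonnegative, and $\sum_i\omega_if_s^v(i)=1$. The semigroup property gives
$$Q^{-1}=2\int_0^\infty e^{-2s}\sum_v\omega_vf_s^v(f_s^v)^\top ds,$$
and therefore
$$w^\top|\tilde\Pi|w\le2\sum_v\omega_v\int_0^\infty e^{-2s}\Big(\sum_ew_e|z_e^\top f_s^v|\Big)^2ds.\tag{12}$$

Abbreviate $f=f_s^v$, and let $g=\sqrt f$ entrywise. The identity
$$x_ef_i-y_ef_j=g_i(x_eg_i-y_eg_j)+y_eg_j(g_i-g_j),$$
together with $y_e^2\le x_ey_e$, implies
$$(z_e^\top f)^2\le(f_i+f_j)\big[(z_e^\top g)^2+x_ey_e(g_i-g_j)^2\big].$$
Since $\sum_ew_e^2(f_i+f_j)=1$, the Cauchy–Schwarz inequality bounds the square in (12) by $g^\top Qg+g^\top Lg=1+2g^\top Lg$.

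Consider the entropy $E(s)=\sum_i\omega_if_i\log f_i$. We have $E(0)=\log(1/\omega_v)$, and $E(s)\ge-\log2$ by Jensen's inequality. For $s>0$, the vector $f$ is positive on the connected component of $v$ and zero elsewhere. Summing over the edges of this component,
$$-E'(s)=\sum_ex_ey_e(f_i-f_j)(\log f_i-\log f_j)\ge4g^\top Lg.$$
Thus $\int_0^\infty g^\top Lg\,ds\le\frac14\log(2/\omega_v)$. As $\omega/2$ is a probability vector with $2n$ entries, (12) is at most
$$2+\sum_v\omega_v\log(2/\omega_v)\le2+2\log(2n).\qquad∎$$

**Proof of Theorem 5.3(b).** By Lemma A.1, it suffices to show that $\|\gamma(t)\|_{\rm abs}\le6+4\log(2n)$. Mixing each kernel with the identity and using continuity, we may assume that all diagonal entries exceed $1/2$.

The off-diagonal part $O$ of $K_k$ then has norm below $1/2$. Hence $\phi=(I/2-O)^{-1}\mathbf1$ is positive and satisfies $O\phi\le\phi/2$. With this $\phi$ in (6), $K_k$ equals $\sum v_{ij}v_{ij}^\top$ plus a strictly positive diagonal matrix. So $K_k=X_k^\top X_k$, where $X_k$ satisfies the hypotheses of Lemma A.4 and $\|X_k\|\le1$.

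For $0<r\le1/2$, let $Z$ be the matrix obtained by stacking $\sqrt rX_1$ above $\sqrt{1-r}X_2$. Then $Z^\top Z=M_r$, and
$$rK_1M_r^{-1}K_1=X_1^\top\Pi_{11}X_1,$$
where $\Pi_{11}$ is the upper left block of $Z(Z^\top Z)^{-1}Z^\top$. Since $X_1$ is nonnegative, (2) and Lemma A.4 give $\|H_r\|_{\rm abs}\le2(3+2\log(2n))$. The case $r>1/2$ is symmetric, and (1) completes the proof. ∎

**Proof of Theorem 5.3(c).** We realize the projection onto divergence-free flows on a torus inside $\gamma(t)$, and then test it at logarithmically many scales.

*The kernels.* Let $\ell$ be the largest even integer with $4\ell^2\le n$. The samples are the pairs $(e,\sigma)$, where $e$ is an edge of the torus grid $\mathbb Z_\ell^2$ and $\sigma=\pm1$. Any remaining samples form an identity block.

The grid is bipartite. For $k=1,2$, let $A_k$ be the adjacency matrix that joins $(e,\sigma)$ to $(e',-\sigma)$ whenever $e\ne e'$ share a vertex in the $k$th class. This graph is a disjoint union of three-dimensional cubes. Set
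$$K_k=(1-\delta)\big(\tfrac12I+\tfrac16A_k\big)+\delta I.$$
These are doubly stochastic, $\frac12$-lazy kernels with four nonzero entries per row.

On the four edges at a vertex of class $k$, the odd part of $\frac12I+\frac16A_k$ is $\frac23(I-\frac14\mathbf1\mathbf1^\top)$. By Lemma A.2, as $\delta\to0$, the matrix $\gamma(t)^-$ tends to $\frac23$ times the projection onto edge functions that sum to zero at every vertex. With all edges oriented from the first class to the second, these functions are the divergence-free flows.

Reorient the edges along the positive coordinate directions, which only changes signs of rows and columns. The projection becomes $I-\nabla(\nabla^\top\nabla)^+\nabla^\top$, where $\nabla$ is the discrete gradient. Its principal submatrix $M$ on the horizontal edges is the convolution on $\mathbb Z_\ell^2$ with Fourier multiplier
$$m(\xi)=\frac{\sin^2(\xi_2/2)}{\sin^2(\xi_1/2)+\sin^2(\xi_2/2)},\qquad m(0)=1.$$
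Fix a sufficiently small $\delta$. Any $S$ with $\|S-\gamma(t)\|\le\epsilon$ then yields a real $\ell^2\times\ell^2$ matrix $S'$ such that
$$\operatorname{nnz}(S')\le\operatorname{nnz}(S),\qquad\|S'-M\|\le1.6\,\epsilon\le0.4.\tag{13}$$

*The test matrix.* Let $a$ range over the powers of two in $[1,\sqrt\ell]$. There are $J\ge\frac12\log_2\ell$ of them. Let $\nu_a^+$ be the uniform probability measure on
$$\Big\{\tfrac{2\pi}\ell(k_1,k_2):\ k_1,k_2\in\mathbb Z,\ 0\le k_1<a,\ 10a\le k_2<11a\Big\}.$$
Let $\nu_a^-$ be its image under exchange of the coordinates, and put $\nu_a=\nu_a^+-\nu_a^-$.

For large $\ell$, points in the support of $\nu_a^+$ satisfy $0\le10\xi_1\le\xi_2\le\pi$. Hence $\sin(\xi_1/2)\le\frac\pi{20}\sin(\xi_2/2)$ and $m\ge0.97$ there. Exchanging the coordinates turns $m$ into $1-m$, so $\int m\,d\nu_a\ge0.9$. Define
$$y(x)=\sum_a\int\cos(\xi\cdot x)\,d\nu_a(\xi),\qquad Y'_{xx'}=y(x-x').$$
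Let $\chi_\xi$ be the unit Fourier vector of frequency $\xi$. Each $\nu_a$ has total variation two, so (13) gives
$$\langle Y',S'\rangle=\ell^2\sum_a\int\operatorname{Re}(\chi_\xi^*S'\chi_\xi)\,d\nu_a\ge\ell^2J(0.9-0.8).\tag{14}$$

Represent $x$ in $[-\ell/2,\ell/2]^2$, and let $|x|$ be its maximum norm. Since $\nu_a$ has total mass zero, the $a$th term of $y(x)$ has modulus at most $Ca|x|/\ell$. For $x\ne0$, summing a geometric series in the larger coordinate bounds the same term by $\ell/(a|x|)$. Summing the smaller of the two bounds over dyadic $a\le\sqrt\ell$ gives
$$|y(x)|\le C\min\big(1,|x|/\sqrt\ell\big).\tag{15}$$

*Counting entries.* Write $M_{xx'}=\check m(x-x')$. We have $0\le m\le1$, and the gradient of $m$ is bounded by $C/|\xi|$ on $[-\pi,\pi]^2\setminus\{0\}$. So the values of $m$ at $2\pi k/\ell$ and at a neighboring grid frequency differ by at most $C/(1+|k|)$. Using $|e^{2\pi ix_p/\ell}-1|\ge4|x_p|/\ell$ and Parseval's identity,
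$$\sum_x|x|^2\check m(x)^2\le\frac1{16}\sum_{p=1}^2\sum_\xi\big|m(\xi+\tfrac{2\pi}\ell e_p)-m(\xi)\big|^2\le C\log\ell.$$
Let $\circ$ denote the entrywise product. Combining the last estimate with (13) and (15),
$$\|Y'\circ S'\|_F\le C\|S'-M\|_F+\|Y'\circ M\|_F\le C\ell\big(\epsilon+\sqrt{\log\ell/\ell}\big)\le C\ell\epsilon,$$
where the final step uses $\epsilon\ge n^{-1/5}$. By (14) and the Cauchy–Schwarz inequality,
$$\ell^2J/10\le\sqrt{\operatorname{nnz}(S')}\,\|Y'\circ S'\|_F.$$
Therefore $\operatorname{nnz}(S)\ge c\ell^2J^2/\epsilon^2\ge cn\log^2n/\epsilon^2$. ∎

### A.4 Dependence on the condition number

**Proof of Theorem 6.1, upper bound.** Let $r\le1/2$. The matrix $M=M_r$ is an $h$-lazy kernel with $M\succeq\kappa^{-1}I$. Put
$$B=(M+2\vartheta I)^{-1},\qquad X=MB=I-2\vartheta B.$$
By (11), $\|B\|_{\rm abs}\le1/\vartheta$, and so $\|X\|_{\rm abs}\le3$. The spectrum of $X$ lies in $[\lambda,1]$, where $\lambda=1/(1+2\vartheta\kappa)\le1/3$.

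Let $\mathcal T_d$ be the Chebyshev polynomial of degree $d=\lceil\frac12\lambda^{-1/2}\log(8/\epsilon)\rceil$. Define polynomials $f$ and $p$ by
$$f(x)=1-xp(x)=\mathcal T_d\Big(\frac{1+\lambda-2x}{1-\lambda}\Big)\Big/\mathcal T_d\Big(\frac{1+\lambda}{1-\lambda}\Big).$$
On $[\lambda,1]$, we have $|f|\le2e^{-2d\sqrt\lambda}\le\epsilon/4$. The absolute coefficients of the inner linear polynomial sum to at most $5$. By the Chebyshev recurrence, those of $f$ sum to at most $11^d$. Hence the symmetric matrix $G=p(X)B$ satisfies
$$\|G\|_{\rm abs}\le33^d/\vartheta,\qquad M^{-1}-G=M^{-1/2}f(X)M^{-1/2}.$$

Set $\tilde H_r=(K_1-rK_1GK_1)/(1-r)$. Equation (2) implies $rK_1M^{-1}K_1\preceq K_1\preceq I$. It follows that
$$\|\tilde H_r-H_r\|\le\epsilon/2,\qquad\|\tilde H_r\|_{\rm abs}\le2+33^d/\vartheta.$$
Define $\tilde H_r$ symmetrically for $r>1/2$. Applying Lemma A.1 to $\int\tilde H_r\,d\beta_t$ with error $\epsilon/2$ gives
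$$\Sigma_t(h,\kappa,\epsilon)\le C\,33^{2d}/(\vartheta\epsilon)^2.$$
Since $\epsilon\le\vartheta/100$ and $\vartheta\kappa\ge1$, the logarithm of the right-hand side is at most $C\sqrt{\vartheta\kappa}\log(1/\epsilon)$. ∎

**Proof of Theorem 6.1, lower bound.** Put $a=\vartheta\kappa/32$. Use the affinities of Section 5.1 with
$$q=1,\qquad b=\Big\lfloor\frac{\sqrt a}{20}\log\frac1\epsilon\Big\rfloor,\qquad D=4b,\qquad T=10b.$$
Let $E$ be the matrix that averages over the sign $\sigma$. With $\delta=1/\kappa$, set
$$K_k=(1-\delta)\big[\vartheta W_k/z+(1-\vartheta)E\big]+\delta I.$$
These are doubly stochastic kernels with at most six nonzero entries per row. Their diagonal entries are at least $(1-\vartheta)/2=h$, and $K_k\succeq\kappa^{-1}I$. Since $E^-=0$, equation (5) holds with some $\mu\ge\vartheta/2$.

By (1) and (7),
$$\gamma(t)^-=\mathcal U(\Gamma\otimes I_N)\mathcal U^\top,\qquad\Gamma=\mu\int_0^1(I+L_r)^{-1}d\beta_t(r),$$
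where $L_r$ is the Laplacian of the $T$-cycle whose edge weights $c_j$ alternate between $(\mu\kappa-1)(1-r)/2$ and $(\mu\kappa-1)r/2$. For $0<r<1$, the matrix $(I+L_r)^{-1}$ has positive entries and unit column sums. For $r\in[1/4,3/4]$ and $\vartheta\kappa\ge4$, every weight is at least $a$.

Fix such an $r$, and let $u$ be a column of $(I+L_r)^{-1}$. Then $(L_ru)_j\ge-u_j$. As in the standard logarithmic estimate for supersolutions, we divide by $u_j$ and sum over $j$:
$$T\ge\sum_jc_j\frac{(u_{j+1}-u_j)^2}{u_ju_{j+1}}\ge a\sum_j(\log u_{j+1}-\log u_j)^2.$$
By the Cauchy–Schwarz inequality, $\log u$ varies by at most $T/\sqrt a\le\frac12\log(1/\epsilon)$. Since $\max_ju_j\ge1/T$, every entry of $u$ is at least $\sqrt\epsilon/T$. Hence every entry of $\Gamma$ is at least $\mu\rho_t\sqrt\epsilon/T$, and
$$\langle Y,\gamma(t)^-\rangle=\frac{2N}D\sum_{i\in\mathcal I,\,j\in\mathcal J}\Gamma_{ij}\ge0.4\,\vartheta\rho_t\sqrt\epsilon\,N\ge4\epsilon N.$$

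If $\|S-\gamma(t)\|\le\epsilon$, then (8) gives $\langle Y,S^-\rangle\ge2\epsilon N$. Also $\|S\|\le2$, so $\|S^-\|_F^2\le4NT$. Lemma A.3 and $n=2TN$ now yield
$$\operatorname{nnz}(S)/n\ge\epsilon^22^b/25.$$
Once $\vartheta\kappa$ exceeds a sufficiently large absolute constant, the logarithm of the right-hand side is at least $c\sqrt{\vartheta\kappa}\log(1/\epsilon)$. ∎
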